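# Modal Clusters of a Homoscedastic Normal Mixture Are Within a Constant Factor of the Bayes Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal mixture density has two ideal population clusterings. Mixture model clustering assigns each point to its most probable component, and modal clustering assigns it to the mode reached by steepest ascent. This paper asks how far apart they can be. When the components share a covariance matrix, their distance in measure is shown to be at most an absolute constant times the Bayes error, and the same holds for the misclassification rate of the modal clustering. No separation is assumed, and the constant does not depend on the dimension, the number of components, the weights or the covariance matrix. For spherical mixtures, and for the mean shift iteration in general, we also find the exact smallest fraction of a component that its mode can attract, given an overlap of at most 10% with the other components. The worst case over all dimensions is a univariate mixture with two components. The Hausdorff distance behaves differently: for equal weights and Bayes error at most $r$, its worst value is asymptotic to $1/\{4\log(1/r)\}$.

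*Key words and phrases:* Bayes error, distance in measure, domain of attraction, Hausdorff distance, mean shift, modal clustering.

## 1. Introduction

There are two main ways of turning a density into a partition of the space. In mixture model clustering each group corresponds to a component (Fraley and Raftery, 2002). In modal clustering each group is the domain of attraction of a local maximum (Fukunaga and Hostetler, 1975; Li, Ray and Lindsay, 2007). Chacón (2015) set the population goals of these methodologies side by side, illustrated the modal one on normal mixtures, and introduced two distances between partitions of the whole space. The distances were designed to compare an estimate with its goal, but they can equally be applied to the two goals themselves.

This suggests the question studied here. *If the components of a normal mixture can be told apart, must steepest ascent tell them apart nearly as well?* The benchmark is the Bayes error, the smallest probability of error in guessing the component that generated an observation.

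The two clusterings have been observed to look alike for well-separated components (Chacón, 2019), but there are reasons to doubt that a general inequality holds. A component may fail to produce a mode. Conversely, even a spherical mixture may have more modes than components (Carreira-Perpiñán and Williams, 2003; Edelsbrunner, Fasy and Rote, 2013). Moreover, in dimension $d$ a typical observation lies about $\sqrt d$ standard deviations from its own mean, which can be much more than the distance between means. Its path to a mode is therefore long, and it may be diverted on the way.

Most of the literature on the geometry of normal mixtures concerns the position and number of critical points; see Ray and Lindsay (2005), Améndola, Engström and Haase (2020), Nguyen (2026) and Améndola and Rodriguez (2026). The preprint arXiv:2612.40592 gives separation conditions for having exactly one mode per component, with an attracting ball for each mode.

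Less is known about the probability of the domains of attraction. The closest result appears to be Theorem 8 of Azizyan et al. (2015), a risk bound for kernel modal clustering of spherical mixtures. It requires the means to be separated by a multiple of $\sqrt d$, and it takes as a further hypothesis that they are as far from the boundaries of the modal clusters. LeMinh et al. (2026) give local conditions under which mixture cells and modal clusters agree near the modes. Attracting balls around well-separated centers also appear in the work of Ramsauer et al. (2021) on Hopfield networks, whose update rule is a mean shift step. We know of no earlier comparison with the Bayes error that holds without separation or uniformly in the dimension.

Section 2 recalls the two population clusterings and the two distances. Section 3 contains the main results, a universal bound for the distance in measure and a sharp bound for each domain of attraction, followed by examples. Section 4 treats the Hausdorff distance, and Section 5 lists what remains open. The proofs are in the Appendix.

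## 2. Two Population Clusterings

Throughout, $P$ is a distribution on $\mathbb R^d$ with density
$$
f=\sum_{k=1}^K\pi_kf_k ,
$$
where $K\ge2$, the weights are positive, and $f_k$ is the density of $P_k=N(\mu_k,\Sigma)$. The means are distinct and $\Sigma$ is positive definite. Such a mixture is called *homoscedastic*, and it is *spherical* if $\Sigma$ is a multiple of the identity. The posterior probabilities are $p_k=\pi_kf_k/f$. We write $\mathsf D$ and $\mathsf H$ for gradient and Hessian, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 2.1 The partitions

The *mixture clustering* $\mathscr B$ has cells $B_k=\{x:p_k(x)\ge p_j(x)\text{ for all }j\}$, with null cells regarded as empty. Its probability of error is the Bayes error
$$
R^*=1-\sum_k\pi_kP_k(B_k)=\int\Big(1-\max_kp_k\Big)\,dP .
$$

The *modal clustering* $\mathscr C$ consists of the domains of attraction of the modes under the flow
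$$
x'=\mathsf D\log f(x), \tag{2.1}
$$
which has the same paths as the gradient flow of $f$. As in Chacón (2015), whenever we speak of $\mathscr C$ we assume that $f$ is a Morse function, meaning that all its critical points are nondegenerate. Statements about a single component do not need this assumption.

The *mean shift* map is
$$
S(x)=\sum_kp_k(x)\mu_k=x+\Sigma\,\mathsf D\log f(x).
$$
In practice modes are usually found by iterating $S$ (Carreira-Perpiñán, 2000). The continuous version of this iteration is the *mean shift flow* $x'=S(x)-x$. For spherical mixtures it has the same paths as (2.1).

### 2.2 The distances

Given two clusterings $\mathscr C=\{C_i\}$ and $\mathscr D=\{D_j\}$, pad the shorter one with empty sets. Their distance in measure is
$$
d_P(\mathscr C,\mathscr D)=\frac12\min_\sigma\sum_iP(C_i\triangle D_{\sigma(i)})=1-\max_\sigma\sum_iP(C_i\cap D_{\sigma(i)}),
$$
where $\sigma$ ranges over permutations. Their Hausdorff distance, which involves no padding, is
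$$
d_H(\mathscr C,\mathscr D)=\max\Big\{\max_i\min_jP(C_i\triangle D_j),\ \max_j\min_iP(C_i\triangle D_j)\Big\}.
$$
We also use the misclassification rate
$$
R(\mathscr C)=1-\max_\sigma\sum_{k=1}^K\pi_kP_k(C_{\sigma(k)}),
$$
where $\sigma$ is injective and $\mathscr C$ is padded if necessary. Always $R(\mathscr C)\ge R^*$.

## 3. Comparing the Clusterings in Measure

### 3.1 A universal bound

The first result says that if most of a component lies where its posterior probability is high, then most of it climbs to a single mode without leaving that region.

**Theorem 3.1.** *Let $f$ be a homoscedastic normal mixture.*

*(a) For each $k$ there is a closed convex set $G_k$, possibly empty, such that*
$$
P_k(G_k^c)\le\frac{2}{\Phi(-1)}\,P_k\big(p_k<14/15\big).
$$
*All solutions of (2.1) starting in $G_k$ stay in $\{p_k\ge14/15\}$ and converge to the same nondegenerate mode.*

*(b) If $f$ is a Morse function, then*
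$$
d_P(\mathscr C,\mathscr B)\le190\,R^*\qquad\text{and}\qquad R(\mathscr C)\le190\,R^*.
$$

Thus, along any sequence of homoscedastic Morse mixtures, the modal clustering recovers the labels with vanishing error if and only if some rule does. Also, however many modes there are, at most $K$ of them attract all but $190R^*$ of the probability.

For a concrete case, take equal weights and let $\Delta$ be the smallest Mahalanobis distance between two means. Then $R^*\le(K-1)\Phi(-\Delta/2)$. Both errors in (b) are therefore below $\varepsilon$ as soon as $\Delta^2\ge8\log(190K/\varepsilon)$, in every dimension.

The theorem has two further consequences. First, modal clustering depends on the coordinates, whereas $\mathscr B$ and $R^*$ do not. If the modal clustering is computed in two affine coordinate systems, the triangle inequality shows that the results are within $380R^*$ in $d_P$, however ill-conditioned the change of coordinates is.

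Second, the bound extends to data-based clusterings. Let an observation and its label in $\{1,\dots,K\}$ have any joint law, not necessarily normal, with Bayes error $R^*$. Suppose a fitted homoscedastic Morse mixture with $K$ components defines a joint law at total variation distance $\eta$ from the true one. The error of every rule differs by at most $\eta$ under the two laws. Hence the modal clustering $\widehat{\mathscr C}$ of the fit, which is Method 2 of Chacón (2019), satisfies
$$
R(\widehat{\mathscr C})\le190R^*+191\eta .
$$

### 3.2 The smallest possible domain of attraction

For mean shift the worst case can be found exactly. Define the *overlap* of component $k$ as
$$
\varepsilon_k=P_k(p_k<1/2),
$$
and let $\omega=0.27846\ldots$ be the solution of $\omega e^{1+\omega}=1$.

**Theorem 3.2.** *Let $f$ be a homoscedastic normal mixture. Suppose that $\varepsilon_k=\Phi(-a)\le1/10$, and put*
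$$
b=\frac{a+\sqrt{a^2-4\omega}}2 .
$$
*Then there is an open convex set $U_k\subseteq\{p_k\ge1/2\}$ with*
$$
P_k(U_k)\ge\Phi(b)
$$
*that is invariant under both the mean shift iteration and the mean shift flow. From every point of $U_k$, both converge to the same nondegenerate mode in $U_k$.*

*The bound is attained. For each such $a$ there is a univariate two-component mixture with $\varepsilon_1=\Phi(-a)$ in which no domain of attraction has $P_1$-probability greater than $\Phi(b)$.*

So, once the overlap of a component is fixed, adding dimensions or competitors cannot lead more of it astray than one well-chosen competitor on the line does.

To see the size of the loss, note that $a=b+\omega/b$, and that $b>1$ because $a>1.281>1+\omega$. Integrating the Mills inequalities $t\le\phi(t)/\Phi(-t)\le t+1/t$ over $[b,a]$ gives
$$
e^\omega\le\frac{\Phi(-b)}{\Phi(-a)}\le\Big(1+\frac{\omega}{b^2}\Big)\exp\Big(\omega+\frac{\omega^2}{2b^2}\Big)<1.8 . \tag{3.1}
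$$
The fraction of the component that misses its mode is thus less than $1.8\,\varepsilon_k$. As $\varepsilon_k\to0$, the optimal factor tends to $e^\omega=1.321\ldots$.

**Corollary 3.3.** *For spherical Morse mixtures, the constant 190 in Theorem 3.1(b) can be replaced by 20. It can be replaced by 3.6 if, in addition, every overlap is at most $1/10$.*

### 3.3 Examples

*The extremal mixture.* Given $a$ and $b$ as in Theorem 3.2, take $d=1$, unit variances, and means $0$ and $\nu=(1+\omega)b/\omega$. Choose the weights so that $p_2(x)/p_1(x)=e^{\nu(x-a)}$. The boundary of the mixture clustering is then $a$, and $\varepsilon_1=\Phi(-a)$.

At $x=b$ the posterior odds equal $e^{-1-\omega}=\omega$, so
$$
S(b)=\frac{\nu\omega}{1+\omega}=b,\qquad S'(b)=\frac{\nu^2\omega}{(1+\omega)^2}=\frac{b^2}{\omega}>1 .
$$
The function $S$ is bounded and increasing, with one inflection point. It therefore has exactly one more fixed point on each side of $b$, and both are nondegenerate modes. Their domains of attraction, for the flow and for the iteration, are $(-\infty,b)$ and $(b,\infty)$. This proves the last assertion of Theorem 3.2.

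The same example shows that the linear dependence on $R^*$ in Theorem 3.1 cannot be improved. We have $\nu-a>a$ and $\pi_2\phi(\nu-a)=\pi_1\phi(a)$. Since $\Phi(-t)/\phi(t)$ decreases, it follows that $R^*\le2\pi_1\Phi(-a)$. By (3.1),
$$
d_P(\mathscr C,\mathscr B)=P\big((b,a)\big)\ge\pi_1(e^\omega-1)\Phi(-a)\ge0.16\,R^*,
$$
and $R^*\to0$ as $a\to\infty$.

*A lower bound for the constant.* Two equally weighted univariate components with unit variance, whose means are at distance slightly less than 2, give a single mode. Here $d_P(\mathscr C,\mathscr B)=1/2$ and $R^*$ is close to $\Phi(-1)$. So the constants 190 and 20 cannot be lowered below $3.15$.

*Unequal covariances.* The mixture
$$
\tfrac12N(0,I_d)+\tfrac12N\big(0,(1+d^{-1/3})I_d\big)
$$
has one modal cluster. The expectations of $\|X\|^2$ under its components differ by $d^{2/3}$, while the standard deviations are of order $d^{1/2}$. Hence $R^*\to0$ and $d_P(\mathscr C,\mathscr B)\to1/2$ as $d\to\infty$. Theorem 3.1 therefore fails even for covariance matrices whose ratio tends to one.

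## 4. Comparing the Clusterings in Hausdorff Distance

The Hausdorff distance penalizes every cluster that lacks a counterpart, even one of negligible probability. With arbitrary weights it is not controlled by $R^*$ at all. For instance, $\pi_1N(0,1)+\pi_2N(1,1)$ has one modal cluster and two mixture clusters, and letting $\pi_2\to0$ gives $R^*\to0$ and $d_H\to1$.

With equal weights control is recovered, but it is only logarithmic.

**Theorem 4.1.** *Let $H(r)$ be the supremum of $d_H(\mathscr C,\mathscr B)$ over all equally weighted homoscedastic Morse mixtures with $R^*\le r$, with $d$ and $K$ unrestricted. Then*
$$
\lim_{r\downarrow0}H(r)\log(1/r)=\frac14 .
$$

The lower bound comes from means at the vertices of a regular simplex, whose central mode was studied by Edelsbrunner, Fasy and Rote (2013). That mode survives until the Bayes error is exponentially small in $K$. By Theorem 3.1 its cluster is then exponentially small too, so it lies at distance about $1/K$ from every mixture cluster.

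## 5. Discussion

For homoscedastic normal mixtures, choosing between the two population goals affects a probability mass of at most the order of the Bayes error. This is so even when the numbers of modes and components are very different. The two distances capture different parts of this picture: $d_P$ records that the additional clusters are small, and $d_H$ records that they exist.

Three questions remain. The best constant in Theorem 3.1(b) lies between 3.15 and 190, and we have not determined it. The formula in Theorem 3.2 makes sense for overlaps up to $\Phi(-2\sqrt\omega)\approx0.146$, but our proof that the attracting mode is unique uses the restriction to $1/10$. Finally, the data-based bound in Section 3.1 requires the fitted components to be close to the true ones. It would be useful to have a version for overfitted mixtures and kernel estimators, in which many fitted components represent one true component.

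## Appendix: Proofs

### A.1 The view from one component

Let $\gamma$ be the standard normal law on $\mathbb R^d$, let $\phi_d$ be its density, and let $\mathbb B$ be the closed unit ball. Fix $k$ and change coordinates by $x\mapsto\Sigma^{-1/2}(x-\mu_k)$. Then $P_k$ becomes $\gamma$, the means become vectors $\nu_j$ with $\nu_k=0$, and $f$ becomes proportional to $\phi_d\,(1+L)$, where
$$
L(x)=\sum_{j\ne k}\frac{\pi_j}{\pi_k}\exp\big(\langle\nu_j,x\rangle-\|\nu_j\|^2/2\big),\qquad p_k=\frac1{1+L}.
$$
Put
$$
\psi=\log(1+L),\qquad g=\mathsf D\psi=\sum_jp_j\nu_j .
$$
The matrix $\mathsf H\psi(x)$ is the covariance of the $\nu_j$ under the weights $p_j(x)$, and $\mathsf H\log f=\mathsf H\psi-I$. In these coordinates the mean shift map is $g$, and (2.1) becomes
$$
x'=A\{g(x)-x\},\qquad A=\Sigma^{-1}. \tag{A.1}
$$
The function $\log L$ is convex, so the sets $M_\theta=\{L\le\theta\}$ are closed and convex.

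**Lemma A.1.** *Let $\theta,s>0$.*

*(a) For all $x\in\mathbb R^d$ and $z\in M_\theta$, we have $\langle g(x),z-x\rangle\le\theta/e$. If $\theta=1$, the bound improves to $\omega$.*

*(b) If $x+s\mathbb B\subseteq M_\theta$, then $0\preceq\mathsf H\psi(x)\preceq2\theta s^{-2}I$. If $\theta=1$, the upper bound improves to $0.93\,s^{-2}I$.*

*Proof.* (a) By convexity of $\log L$,
$$
\langle g(x),z-x\rangle=\frac{L(x)}{1+L(x)}\langle\mathsf D\log L(x),z-x\rangle\le\frac{L(x)}{1+L(x)}\log\frac{\theta}{L(x)} .
$$
The right side is at most $\sup_{l>0}l\log(\theta/l)=\theta/e$. For $\theta=1$ it is at most $\sup_uu/(1+e^u)$. This supremum is attained at $u=1+\omega$ and equals $\omega$.

(b) Take a unit vector $u$ and put $t_j=s\langle\nu_j,u\rangle$. Then $s^2\langle u,\mathsf H\psi(x)u\rangle\le\sum_{j\ne k}p_j(x)t_j^2$, and
$$
\sum_{j\ne k}p_j(x)\cosh t_j=p_k(x)\,\frac{L(x+su)+L(x-su)}2\le\theta p_k(x).
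$$
The first bound follows from $t^2\le2\cosh t$. For $\theta=1$ the display gives $\sum_{j\ne k}p_j(x)(1+\cosh t_j)\le1$. The second bound then follows from
$$
1+\cosh t\ge2+\frac{t^2}2+\frac{t^4}{24}\ge\Big(\frac12+\frac1{\sqrt3}\Big)t^2\ge\frac{t^2}{0.93}.\qquad\square
$$

We shall also use the inequality
$$
\sum_k\pi_kP_k(p_k<1-\eta)\le R^*/\eta,\qquad0<\eta<1. \tag{A.2}
$$
Its left side is the $P$-integral of $\sum_kp_k\mathbf 1\{p_k<1-\eta\}$. Where $\max_kp_k\ge1-\eta$, this integrand is at most $1-\max_kp_k$. Elsewhere it equals $1$, which is less than $(1-\max_kp_k)/\eta$.

### A.2 Proof of Theorem 3.1

If component $k$ were alone, the path from $x_0$ would be $e^{-tA}x_0$. We show that, for most $x_0$, a tube of ellipsoids around this path lies in $M_{1/14}$, and that the true path cannot leave the tube.

Let $\tau(u)=(1+u/2)e^{-u}$, which decreases from 1 to 0 on $[0,\infty)$, and put $T_t=\tau(tA)$. We need two identities and inequalities for $\tau$:
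$$
\frac1{1-\tau(u)}\le1+\frac2u,\qquad e^{-u}=\int_1^\infty\tau(su)\,\frac{2\,ds}{s^3}\qquad(u>0). \tag{A.3}
$$
The first is equivalent to $(1+u/2)^2\le e^u$. The second follows by differentiating $-s^{-2}e^{-su}$ in $s$.

The next lemma adapts the stopping and symmetry arguments behind the classical maximal inequalities of Ottaviani and Lévy.

**Lemma A.2.** *Let $M$ be closed and convex, and let*
$$
G=\{x:\ T_tx+(I-T_t)^{1/2}\mathbb B\subseteq M\text{ for all }t>0\}.
$$
*Then $G$ is closed and convex, and $\gamma(G^c)\le2\gamma(M^c)/\Phi(-1)$.*

*Proof.* The sets $E_t=\{z:z+(I-T_t)^{1/2}\mathbb B\subseteq M\}$ are closed and convex, and so is $G=\bigcap_tT_t^{-1}E_t$.

Choose an orthonormal basis in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Take independent standard Brownian motions $W_1,\dots,W_d$ and set
$$
Z=\big(W_i(1)\big)_{i\le d},\qquad Z_t=\big(W_i(\tau(t\lambda_i))\big)_{i\le d}.
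$$
Then $Z\sim\gamma$. The increment $Z-Z_t$ has law $N(0,I-T_t)$ and is independent of $(Z_s)_{s\ge t}$. The vector $Z_t-T_tZ$ is centered normal and independent of $Z$.

Fix a finite set $J$ of positive times, and let $\mathcal E$ be the event that $Z_t\notin E_t$ for some $t\in J$.

If $z\notin E_t$, some open half-space disjoint from $M$ meets $z+(I-T_t)^{1/2}\mathbb B$. That half-space has probability at least $\Phi(-1)$ under $N(z,I-T_t)$. Splitting $\mathcal E$ according to the largest $t\in J$ with $Z_t\notin E_t$ therefore gives
$$
\gamma(M^c)\ge\Phi(-1)\Pr(\mathcal E).
$$

If $T_tZ\notin E_t$, convexity implies that for every $v$ at least one of the points $T_tZ\pm v$ lies outside $E_t$. By symmetry, $\Pr(Z_t\notin E_t\mid Z)\ge1/2$ in that case. Consequently
$$
\Pr(\mathcal E)\ge\tfrac12\Pr(T_tZ\notin E_t\text{ for some }t\in J).
$$
Combine the two bounds and let $J$ increase to the positive rationals. These times suffice to define $G$, because $M$ is closed. $\square$

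*Proof of part (a).* Let $\theta=1/14$, so that $M_\theta=\{p_k\ge14/15\}$. Let $G_k$ be the set given by Lemma A.2 for $M=M_\theta$. It satisfies the required probability bound.

Take $x_0\in G_k$ and let $x(t)$ solve (A.1). Write
$$
\bar x(t)=e^{-tA}x_0,\qquad y=x-\bar x,\qquad Q(t)=\|y\|^2+\frac2t\langle y,A^{-1}y\rangle .
$$
Then $y'=A(g-y)$, with $g=g(x(t))$. Since $y(t)=O(t)$, we have $Q(t)\to0$ as $t\downarrow0$. We claim that $Q(t)<1/4$ for all $t>0$.

Suppose that $Q(t)\le1/4$. The first relation in (A.3) gives $2y\in(I-T_t)^{1/2}\mathbb B$. Hence $z=T_tx_0+2y$ belongs to $M_\theta$. As $z-x=y+tA\bar x/2$, Lemma A.1(a) yields
$$
\langle g,\,2y+tA\bar x\rangle\le2\theta/e. \tag{A.4}
$$
The ellipsoids $(I-T_t)^{1/2}\mathbb B$ increase with $t$, so $T_{st}x_0+y(t)\in M_\theta$ for every $s\ge1$. Average these points against the probability density $2s^{-3}$ on $[1,\infty)$. By the second relation in (A.3),
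$$
x(t)\in M_\theta,\qquad\text{and so}\qquad0\le\psi(x(t))\le\theta . \tag{A.5}
$$

Now consider
$$
V(t)=\frac t2Q(t)-t\psi(x(t)),
$$
a time-weighted energy of the kind used for convex gradient flows (Brézis, 1973). Differentiation gives
$$
V'=-\tfrac32\|y\|^2-\psi(x)-t\langle g-y,A(g-y)\rangle+\langle g,\,2y+tA\bar x\rangle .
$$
If $t_1$ were the first time at which $Q=1/4$, then (A.4) would give $V'\le2\theta/e$ on $(0,t_1]$. Since $V(0+)=0$, it would follow from (A.5) that
$$
Q(t_1)=\frac{2V(t_1)}{t_1}+2\psi(x(t_1))\le\Big(\frac4e+2\Big)\frac1{14}<\frac14 .
$$
This contradiction proves the claim. In particular, (A.5) holds at all times.

Since $\bar x(t)\to0$ and $\|y(t)\|<1/2$, every limit point of the path lies in $\frac12\mathbb B$. Limit points of a bounded gradient path are critical points of $f$.

Letting $t\to\infty$ in the definition of $G_k$ shows that $\mathbb B\subseteq M_\theta$. By Lemma A.1(b), $\mathsf H\psi\preceq\frac8{14}I$ on $\frac12\mathbb B$, so $\log f$ has negative definite Hessian there. That ball thus contains exactly one critical point. It is a nondegenerate mode, and every path from $G_k$ converges to it.

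*Proof of part (b).* The modes attached to the nonempty sets $G_k$ are distinct, because the regions $\{p_k\ge14/15\}$ are disjoint. Match $B_k$ with the modal cluster containing $G_k$, and complete the matching arbitrarily. Since $G_k\subseteq B_k$ and $P\ge\pi_kP_k$,
$$
\max\{d_P(\mathscr C,\mathscr B),R(\mathscr C)\}\le\sum_k\pi_kP_k(G_k^c)\le\frac{30}{\Phi(-1)}R^*\le190R^*. \tag{A.6}
$$
The second inequality uses part (a) and (A.2) with $\eta=1/15$. $\square$

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

For a closed convex set $G$ containing the origin, its polar is
$$
G^\circ=\{v:\langle x,v\rangle\le1\text{ for all }x\in G\}.
$$
If $G+\omega G^\circ\subseteq M_1$, then Lemma A.1(a) shows that $g$ maps $G$ into $G^{\circ\circ}=G$. The following lemma provides such a set with the best possible probability. Its proof uses a variant of Nazarov's (2003) device of sweeping the exterior of a convex set with disjoint rays; see also Chernozhukov, Chetverikov and Kato (2017). Here the directions of the rays are taken from the polar set.

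**Lemma A.3.** *Let $b>0$ and $a=b+\omega/b$. If $M$ is closed and convex with $\gamma(M)\ge\Phi(a)$, there is a closed convex set $G\supseteq b\mathbb B$ such that*
$$
G+\omega G^\circ\subseteq M\qquad\text{and}\qquad\gamma(G)\ge\Phi(b).
$$

*Proof. Step 1: choice of $G$.* Every half-space containing $M$ has probability at least $\Phi(a)$, so $M\supseteq a\mathbb B$. Call a closed convex set $E\supseteq b\mathbb B$ *admissible* if $E+\omega E^\circ\subseteq M$. The ball $b\mathbb B$ is admissible. Let $G$ be the closed convex hull of the union of all admissible sets, and put
$$
\widetilde G=\{x:x+\omega G^\circ\subseteq M\},
$$
which is closed and convex.

An admissible $E$ satisfies $G^\circ\subseteq E^\circ$, so $E\subseteq\widetilde G$. Hence $G\subseteq\widetilde G$. This gives $\widetilde G^\circ\subseteq G^\circ$, so $\widetilde G$ is itself admissible. Therefore $G=\widetilde G$, and $G$ is the largest admissible set.

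*Step 2: polyhedra.* Suppose that $M=\{x:\langle x,u_i\rangle\le h_i,\ 1\le i\le n\}$, with unit vectors $u_i$. The set $G^\circ$ is compact, is contained in $b^{-1}\mathbb B$, and contains $u_i/h_i$. Choose $v_i\in G^\circ$ maximizing $\langle\cdot,u_i\rangle$, and let $\beta_i=\langle v_i,u_i\rangle\in(0,1/b]$. Put $\kappa_i=h_i-\omega\beta_i$. The identity $G=\widetilde G$ reads
$$
G=\{x:\langle x,u_i\rangle\le\kappa_i,\ 1\le i\le n\},
$$
and $\kappa_i\ge b$ because $G\supseteq b\mathbb B$. Define
$$
F_i(x)=\frac{\langle x,u_i\rangle-\kappa_i}{\beta_i},\qquad F=\max_iF_i .
$$
Then $G=\{F\le0\}$ and $M=\{F\le\omega\}$.

Let $\Omega_i$ be the set where $i$ is the smallest index attaining the maximum. For $t\ge0$, translation by $tv_i$ increases $F_i$ by exactly $t$ and every $F_j$ by at most $t$. It therefore maps $\Omega_i$ into itself, increasing $F$ by $t$.

If $F(x)=s\ge0$, then $\langle x,u_j\rangle\le\kappa_j+s\beta_j\le\kappa_j(1+s/b^2)$ for all $j$. Thus $x\in(1+s/b^2)G$, and $\langle x,v_i\rangle\le1+s/b^2$. Writing $\rho(s)=b^{-1}\phi(b+s/b)$, we obtain
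$$
\frac{\phi_d(x+tv_i)}{\phi_d(x)}\ge\exp\Big\{-t\Big(1+\frac s{b^2}\Big)-\frac{t^2}{2b^2}\Big\}=\frac{\rho(s+t)}{\rho(s)} . \tag{A.7}
$$

Set
$$
\Lambda(s)=\int_{\{0<F\le s\}}\frac{\phi_d(x)}{\rho(F(x))}\,dx,\qquad s\ge0 .
$$
This function is finite, and it is continuous because the level sets of $F$ are null. Translate each piece $\Omega_i\cap\{s<F\le s'\}$ by $tv_i$. The images are disjoint subsets of $\{s+t<F\le s'+t\}$, so (A.7) gives
$$
\Lambda(s'+t)-\Lambda(s+t)\ge\Lambda(s')-\Lambda(s),\qquad0\le s<s'.
$$
Hence $\Lambda$ is convex, and its right derivative $\Lambda'$ is nondecreasing. It follows that
$$
\Phi(-a)\ge\gamma(M^c)=\int_\omega^\infty\rho(s)\Lambda'(s)\,ds\ge\Lambda'(\omega)\,\Phi(-a).
$$
So $\Lambda'\le1$ on $[0,\omega]$, and
$$
\gamma(M\setminus G)=\int_0^\omega\rho(s)\Lambda'(s)\,ds\le\Phi(a)-\Phi(b).
$$
This proves $\gamma(G)\ge\Phi(b)$.

*Step 3: the general case.* The case $M=\mathbb R^d$ is trivial. Otherwise write $M$ as a decreasing intersection of polyhedra $M^{(n)}$. Their largest admissible sets $G^{(n)}$ decrease to a closed convex set $G^{(\infty)}\supseteq b\mathbb B$ of probability at least $\Phi(b)$. For $m\ge n$,
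$$
G^{(\infty)}+\omega(G^{(n)})^\circ\subseteq G^{(m)}+\omega(G^{(m)})^\circ\subseteq M^{(m)} .
$$
The polar of $G^{(\infty)}$ is the closure of the increasing union of the sets $(G^{(n)})^\circ$. Letting first $m$ and then $n$ tend to infinity shows that $G^{(\infty)}$ is admissible for $M$. $\square$

*Proof of Theorem 3.2.* Sharpness was proved in Section 3.3. For the lower bound, apply Lemma A.3 to $M_1=\{p_k\ge1/2\}$, and let $U_k$ be the interior of the resulting set $G$. Then $\gamma(U_k)=\gamma(G)\ge\Phi(b)$. Since $b>1$, we have $G^\circ\subseteq\mathbb B\subseteq G$.

Let $N(x)=\max_{v\in G^\circ}\langle x,v\rangle$. This function is sublinear and Lipschitz, with $G=\{N\le1\}$ and $U_k=\{N<1\}$. Suppose that $N(x)\le\lambda\le1$ and $v\in G^\circ$. Then $x+(1-\lambda)v\in G$, and hence $x+(1-\lambda+\omega)v\in M_1$. Lemma A.1(a) gives
$$
N(g(x))\le\chi(\lambda):=\frac{\omega}{1-\lambda+\omega}.
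$$
The function $\chi$ is continuous and increasing on $[0,1]$, and $\chi(\lambda)<\lambda$ for $\omega<\lambda<1$.

Along the flow $x'=g(x)-x$, sublinearity shows that the upper right derivative of $N(x(t))$ is at most $\chi(N)-N$ while $N\le1$. Consequently, for both the iteration and the flow, the sets $\{N\le\lambda\}$ with $\omega<\lambda<1$ are invariant. Moreover, every path from $U_k$ enters the invariant set $E=0.3\,G$ in finite time.

We next check that $E+0.97\,\mathbb B\subseteq M_1$ by comparing support functions. Take a unit vector $u$ and put $h=\sup_{x\in G}\langle x,u\rangle\ge1$. If $h=\infty$, then $M_1$ imposes no constraint in direction $u$. Otherwise $u/h\in G^\circ$, so
$$
\sup_{z\in M_1}\langle z,u\rangle\ge h+\frac\omega h\ge0.3h+0.7+\omega>0.3h+0.97 .
$$
Here we used that $0.7h+\omega/h$ increases for $h\ge1$.

Lemma A.1(b) now gives $0\preceq\mathsf H\psi\preceq0.99\,I$ on $E$. Thus $g$ is a contraction of the closed convex set $E$. Its unique fixed point $m$ attracts the iteration, and it is a nondegenerate mode because $\mathsf H\log f=\mathsf H\psi-I$. It also attracts the flow, since $\frac{d}{dt}\|x-m\|^2\le-0.02\,\|x-m\|^2$ on $E$. $\square$

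*Proof of Corollary 3.3.* Set $U_k=\varnothing$ when $\varepsilon_k>1/10$. The sets $U_k$ are disjoint, because $U_j\cap U_k$ is an open subset of the hyperplane $\{p_j=p_k\}$. Their modes are therefore distinct, and the first inequality in (A.6) holds with $U_k$ in place of $G_k$.

By (3.1), $P_k(U_k^c)\le1.8\,\varepsilon_k$ if $\varepsilon_k\le1/10$. Otherwise $P_k(U_k^c)=1\le10\,\varepsilon_k$. Finally, $\sum_k\pi_k\varepsilon_k\le2R^*$ by (A.2). $\square$

### A.4 Proof of Theorem 4.1

We first need a bound on the separation at which additional modes can occur. Conditions of this type appear in arXiv:2612.40592. We prove a simple version whose leading term $2K$ is the one required here.

**Lemma A.4.** *An equally weighted homoscedastic mixture with $\Delta^2\ge2K+14$ has at most $K$ modes.*

*Proof.* The number of modes is affine invariant, so take $\Sigma=I$. Let $\Gamma(x)$ be the covariance of the means under the weights $p_j(x)$. At a mode $x$ we have $x=\sum_jp_j\mu_j$ and $\Gamma(x)\preceq I$. Let $p_k$ be the largest posterior probability there. As $\Gamma(x)$ has rank at most $K-1$,
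$$
K-1\ge\operatorname{tr}\Gamma(x)=\frac12\sum_{i,j}p_ip_j\|\mu_i-\mu_j\|^2\ge\frac{\Delta^2}2(1-p_k).
$$
Hence $p_k\Delta^2\ge16$. Also $\Gamma(x)\preceq I$ implies $p_k\|x-\mu_k\|^2\le1$. Therefore $\|x-\mu_k\|\le\Delta/4$.

Throughout the ball $\mu_k+(\Delta/4)\mathbb B$ we have $p_j\le p_j/p_k\le\exp(-\|\mu_j-\mu_k\|^2/4)$ for $j\ne k$. Put $n=K-1$. Since $te^{-t/4}$ decreases for $t\ge4$, on this ball
$$
\|\Gamma\|\le\sum_{j\ne k}p_j\|\mu_j-\mu_k\|^2\le n(2n+16)e^{-n/2-4}\le64e^{-5}<1 .
$$
The third inequality uses $ne^{-n/4}\le4/e$ and $2n+16\le16e^{n/4}$. So $\log f$ is strictly concave on each of the $K$ balls, and each contains at most one mode. $\square$

*Upper bound.* Suppose that $R^*\le r$, and put $\delta=380r$. Every mixture cell satisfies $|P(B_k)-1/K|\le r$. By Theorem 3.1, each pair in an optimal matching of the padded clusterings has symmetric difference of probability at most $\delta$. Let $J$ be the number of modes.

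If $J=K$, then $d_H\le\delta$.

If $J<K$, some cell is matched with the empty set, so $1/K\le\delta+r$. Every mixture cell then has probability at most $\delta+2r$, and every modal cluster at most $2\delta+2r$. Hence $d_H\le3\delta+2r$.

If $J>K$, the unmatched modal clusters have probability at most $\delta$, so $d_H\le1/K+r+\delta$. By Lemma A.4,
$$
r\ge R^*\ge\frac1K\Phi(-\Delta/2)\ge\frac1K\Phi\Big(-\frac{\sqrt{2K+14}}2\Big).
$$
The last expression is positive, and it equals $\exp\{-(1+o(1))K/4\}$ as $K\to\infty$. Therefore $K\ge(4-o(1))\log(1/r)$ as $r\to0$.

The three cases together give $\limsup_{r\downarrow0}H(r)\log(1/r)\le1/4$.

*Lower bound.* Let $K\ge4$ be the smallest integer with $Ke^{-(K-1)/4}\le r$, so that $K\sim4\log(1/r)$. In $\mathbb R^K$ take $\Sigma=I$, equal weights, and $\mu_k=\sqrt{K-1}\,e_k$, where the $e_k$ are the coordinate vectors. Then
$$
R^*\le(K-1)\,\Phi\big(-\sqrt{(K-1)/2}\big)<r .
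$$
The centroid of the means is a critical point, and the largest eigenvalue of $\Gamma$ there is $(K-1)/K<1$. It is thus a nondegenerate mode at which all posterior probabilities equal $1/K$.

An arbitrarily small perturbation of the means makes $f$ a Morse function. Indeed, the derivative of $\mathsf Df(x)$ with respect to $\mu_j$ is a positive multiple of $I-(\mu_j-x)(\mu_j-x)^\top$, which is invertible unless $\|x-\mu_j\|=1$. The means are more than 2 apart, so for every $x$ it is invertible for some $j$. By the parametric transversality theorem, almost every nearby choice of means gives a Morse function.

For a small enough perturbation we still have $R^*<r$, and there is still a mode at which all $p_k<14/15$. Its cluster $C$ is disjoint from all the sets $G_k$, so $P(C)\le\sum_k\pi_kP_k(G_k^c)\le190r$ by (A.6). Consequently
$$
d_H(\mathscr C,\mathscr B)\ge\min_kP(B_k)-P(C)\ge\frac1K-191r=\frac{1+o(1)}{4\log(1/r)} .\qquad\square
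$$
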